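\documentclass[11pt,leqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks[1]

\DeclareMathOperator{\Prb}{\mathrm{P}}
\DeclareMathOperator{\Mean}{\mathbf{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hn}[2]{\|#1\|_{[#2]}}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\phi}{\varphi}
\bibpunct{(}{)}{;}{a}{,}{,}

\begin{document}

\title{Critical exponents for strong optimal strategies\\ in stochastic control with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar delay equation with additive noise is controlled over a fixed time horizon. The control takes values in $[-1,1]$, enters the drift linearly with a time-dependent gain, and costs $|u|^{p}/p$. The remaining data are bounded and Lipschitz in the state. We ask when the optimal strategy is a function of the driving Wiener process. For finitely many constant point delays this is always so if $1<p<3$, and for every $p>3$ it can fail with a single delay. For general functionals of the segment with smoothness $\nu\in[1,2]$ the critical exponent is $1+\nu$. Below the critical exponent, the states of every minimising sequence on a fixed stochastic basis converge in probability.
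\end{abstract}

\section{Introduction} \label{SectIntro}

Optimal strategies for stochastic systems with delay are commonly constructed in the weak formulation, where the probability space is part of the solution. \citet{fischerreiss07} obtain them as limits in law, adapted to the filtration generated jointly by state, control and noise. Their coefficients are functionals of the past segment which are Lipschitz in the supremum norm. Functions of finitely many delayed values appear there as an example and play no separate role. We ask whether the type of the delay starts to matter when the optimal strategy is required to be \emph{strong}, that is, adapted to the driving Wiener process.

It does, and the difference can be measured by the convexity of the control cost. We consider scalar equations with unit diffusion coefficient and time-dependent, bounded Lipschitz data on a fixed horizon, without stopping at an exit time. A control in $[-1,1]$ acts linearly on the drift at cost $|u|^{p}/p$, $p>1$. Call an exponent \emph{critical} for a class of data if every problem in the class has a strong optimal strategy when $p$ is smaller, while for every larger $p$ some problem has none. We prove that the critical exponent is
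\begin{itemize}
\item $3$ for Lipschitz functions of finitely many constant point delays;
\item $1+\nu$ for general functionals of smoothness $\nu\in[1,2]$, hence $2$ for general Lipschitz functionals.
\end{itemize}
The following heuristic explains these numbers. A Lipschitz coefficient that distinguishes states at distance $\delta$ can change the marginal cost of the state by $\delta$. If it acts through a constant delay, it is integrated along a Brownian path, and only $\delta^{2}$ is left. The controller responds to a marginal cost $z$ with an action of size $|z|^{1/(p-1)}$. The response exceeds $\delta$ when $p>2$ in the first case and when $p>3$ in the second.

Without delay the optimal feedback is a bounded function of time and state, so it has a strong solution for every $p$ by the theorem of \citet{zvonkin74}. For path-dependent feedback this argument is ruled out by the example of \citet{tsirelson75}. Accordingly, \citet{fuhrmanetal10} and \citet{defeoswiech23} work with weak solutions of the closed loop equation for delay systems. Strong solvability results for path-dependent forward-backward equations, such as those of \citet{huetal22}, assume Lipschitz coefficients. Here this corresponds to $p\leq2$, a range which we include for completeness and do not regard as new. In the other direction, \citet{wangzhang17} obtain a problem without strong optimal control by putting Tsirelson's discontinuous functional into the running cost. Equations without strong solution also arise in the martingale control problem of \citet{coxrobinson22}. We know of no earlier result that gives strong existence for these classes when the minimiser of the Hamiltonian is not Lipschitz, or that locates the transition.

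The main step is to show that the optimal feedback is Malliavin differentiable, although it is only a H\"older function of the marginal cost. In finite dimensions, related gains of regularity for roots of functions are found in \citet{lionsvillani95}. We measure smoothness by rotating the Wiener process, in the spirit of \citet{geissylinen21}. The extra derivative for point delays comes from an estimate of \citet{davie07}, combined with path regularity of the kind introduced by \citet{zhang04}. For the passage from Sobolev regularity to strong solutions, compare \citet{ustunelzakai07} and \citet{champagnatjabin18}. The counterexamples borrow from Tsirelson the idea of time scales accumulating at zero. A recent construction of additive equations without strong solution, with drifts of negative regularity, is due to \citet{hesschildsrowan26}.

Section~\ref{SectProblem} sets up the problem and its closed loop equation. Strong optimal strategies below the critical exponents are obtained in Section~\ref{SectExistence}, and Section~\ref{SectExample} contains the counterexamples. Section~\ref{SectConvergence} draws the consequences for approximating strategies. The averaging estimate for point delays is proved in the Appendix.

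\section{The control problem} \label{SectProblem}

Let $r,T>0$ and $p>1$, and set $\alpha:=1/(p-1)$. Write $D_{0}$ for the space of real c\`adl\`ag functions on $[-r,0]$, with the supremum norm and the $\sigma$-algebra generated by the evaluations. The segment of a path $X$ at time $t$ is $X_{t}:=X(t+\cdot)\in D_{0}$. An \emph{admissible control} is a progressively measurable process $u$ with values in $\Gamma:=[-1,1]$, on a stochastic basis which satisfies the usual conditions and carries a Wiener process $W$. It is \emph{strong} if it is adapted to the augmented filtration of $W$. Given $\phi\in D_{0}$, state and cost are defined by
\begin{gather}
dX(t)=\bigl(b(t,X_{t})+\chi(t)u(t)\bigr)\,dt+dW(t),\qquad X_{0}=\phi, \label{EqState}\\
J(u):=\Mean\Bigl(\int_{0}^{T}\bigl(k(t,X_{t})+\tfrac1p|u(t)|^{p}\bigr)\,dt+g(X(T))\Bigr). \label{EqCost}
\end{gather}
A control is \emph{optimal} if it minimises $J$ among the admissible controls on all stochastic bases. The first of the following assumptions is always in force. The other two are alternatives.
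\begin{enumerate}
\item[(A1)] Lipschitz data: $\chi:[0,T]\to[0,1]$ is measurable. The functions $b,k:[0,T]\times D_{0}\to\R$ and $g:\R\to\R$ are measurable, bounded by $K$, and $K$-Lipschitz in the state variable.
\item[(A2)] Point delays: there are $0=r_{0}<\dots<r_{n}\leq r$ such that, for $f\in\{b,k\}$,
\[ f(t,\psi)=\tilde f\bigl(t,\psi(-r_{0}),\dots,\psi(-r_{n})\bigr). \]
\item[(A3)] Smoothness of order $\nu\in[1,2]$: for $f\in\{b,k\}$, all $t$ and all $\psi,\eta\in D_{0}$,
\[ |f(t,\psi+\eta)+f(t,\psi-\eta)-2f(t,\psi)|\leq 2K\|\eta\|_{\infty}^{\nu}. \]
\end{enumerate}
By (A1), the functions $\tilde f(t,\cdot)$ in (A2) are uniformly Lipschitz, and (A3) always holds with $\nu=1$.

Put $S(z):=\sgn(z)|z|^{\alpha}$. The Hamiltonian and its unique minimiser are
\[
H(t,z):=\min_{\gamma\in\Gamma}\bigl(\chi(t)\gamma z+\tfrac1p|\gamma|^{p}\bigr),\qquad
\gamma^{*}(t,z)=(-1)\vee\bigl(-\chi(t)^{\alpha}S(z)\bigr)\wedge1 .
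\]
The derivative $\partial_{z}H=\chi\gamma^{*}$ is continuous and monotone in $z$ and bounded by one. Hence
\begin{equation} \label{EqTaylor}
|H(t,z')-H(t,z)-\partial_{z}H(t,z)(z'-z)|\leq|z'-z|\,|S(z')-S(z)|.
\end{equation}

We write $\|\cdot\|_{m}$ for the norm of $L^{m}(\Omega)$ and $\hn{Q}{m}:=\|(\int_{0}^{T}|Q|^{2}dt)^{1/2}\|_{m}$. The heat semigroup is $(P_{t})$, and $\mu$ is Wiener measure on $C([0,T])$. Constants $C$ may change from line to line. Two standard facts will be used repeatedly. First, let $m>1$, and let $U$ be adapted to the filtration of a Wiener process $\mathbf{B}$ of any dimension, with $\sup_{t}|U(t)|\in L^{m}$ and
\[
U(t)=\xi+\int_{t}^{T}a\,ds-\int_{t}^{T}Q\cdot d\mathbf{B},\qquad |a|\leq f+L|Q|,\quad f\geq0 .
\]
Then, by Proposition~3.2 in \citet{briandetal03},
\begin{equation} \label{EqApriori}
\hn{Q}{m}\leq C(m,L,T)\Bigl(\|\xi\|_{m}+\Bigl\|\int_{0}^{T}f\,dt\Bigr\|_{m}\Bigr).
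\end{equation}
Second, if $B=W+\int_{0}^{\cdot}a\,dt$ with $a$ progressively measurable and $|a|\leq L$, then Girsanov's theorem and the Cauchy--Schwarz inequality give
\begin{equation} \label{EqDomination}
\Mean|\Phi(B)|\leq C(L,T)\,\|\Phi\|_{L^{2}(\mu)}\quad\text{for every Borel functional }\Phi .
\end{equation}

To a path $B\in C([0,T])$ with $B(0)=0$ we associate the path $X$ which equals $\phi$ on $[-r,0]$ and $\phi(0)+B$ on $[0,T]$. Under $\mu$, let $(Y,Z)$ solve the Lipschitz backward equation
\begin{equation} \label{EqBSDE}
Y(t)=g(X(T))+\int_{t}^{T}\bigl(k(s,X_{s})+b(s,X_{s})Z(s)+H(s,Z(s))\bigr)ds-\int_{t}^{T}Z\,dB .
\end{equation}
The process $Y$ is bounded, and $\hn{Z}{m}<\infty$ for all $m$. We fix a predictable functional $Z(t,B)$ representing $Z$ and define the bounded feedback
\[ \beta(t,B):=b(t,X_{t})+\chi(t)\gamma^{*}(t,Z(t,B)). \]
The following verification result is classical \citep[cf.][]{elkarouietal97}.

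\begin{prop} \label{PropVerification}
Assume \textup{(A1)}. An admissible control $u$ with state $X=\phi(0)+B$ is optimal if and only if $u(t)=\gamma^{*}(t,Z(t,B))$ almost everywhere. Optimal controls exist, and their states correspond exactly to the weak solutions of
\begin{equation} \label{EqClosedLoop}
dB(t)=\beta(t,B)\,dt+dW(t),\qquad B(0)=0 .
\end{equation}
\end{prop}

\begin{proof}
Under an equivalent measure $B$ is a Wiener process, so \eqref{EqBSDE} holds along $B$. By \eqref{EqDomination}, $\int Z\,dW$ is a martingale. Inserting $dB=(b+\chi u)dt+dW$ and taking expectations, we get
\begin{equation} \label{EqRegret}
J(u)=Y(0)+\Mean\int_{0}^{T}\bigl(\chi uZ+\tfrac1p|u|^{p}-H(t,Z)\bigr)dt .
\end{equation}
The integrand is non-negative and vanishes only for $u=\gamma^{*}(t,Z)$. Eq.~\eqref{EqClosedLoop} has a weak solution by Girsanov's theorem.
\end{proof}

The same computation shows that an optimal relaxed control is concentrated on $\gamma^{*}(t,Z)$. Relaxation therefore adds no optimal strategies.

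\section{Existence of strong optimal strategies} \label{SectExistence}

Let $B,\tilde B$ be independent Wiener processes and $B^{\theta}:=B\cos\theta+\tilde B\sin\theta$. Each $B^{\theta}$ is a Wiener process in the filtration of $(B,\tilde B)$. For a functional $F$ of $B$ and $\theta\in(0,1]$, write
\[
F^{\pm}:=F(B^{\pm\theta}),\qquad \Delta_{\pm}F:=F^{\pm}-F(B),\qquad \Delta^{2}F:=\Delta_{+}F+\Delta_{-}F .
\]
We apply this notation to $Y$, $Z$, $\beta$ and to $b=b(t,X_{t})$, $k=k(t,X_{t})$. With $B^{*}:=1+\|B\|_{\infty}+\|\tilde B\|_{\infty}$ we have $\|\Delta_{\pm}B\|_{\infty}\leq\theta B^{*}$. In this section constants do not depend on $\theta$. The property of the feedback that we aim for is
\begin{equation} \label{EqSobolev}
\liminf_{\theta\to0}\;\theta^{-2}\Mean\int_{0}^{T'}|\Delta_{+}\beta|^{2}\,dt<\infty\qquad\text{for every }T'<T .
\end{equation}

\begin{prop} \label{PropStability}
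Assume \textup{(A1)} and \eqref{EqSobolev}. On one stochastic basis, let $B$ solve \eqref{EqClosedLoop}, and let adapted processes $B_{n}$ satisfy $B_{n}=W+\int_{0}^{\cdot}(\beta(t,B_{n})+e_{n})dt$, where $|e_{n}|\leq2$ and $\hn{e_{n}}{2}\to0$. Then $\|B_{n}-B\|_{\infty}\to0$ in probability. In particular, pathwise uniqueness holds for \eqref{EqClosedLoop}.
\end{prop}

\begin{proof}
If $F=\sum F_{l}$ is a chaos expansion, then $\|\Delta_{+}F\|_{2}^{2}=2\sum(1-\cos^{l}\theta)\|F_{l}\|_{2}^{2}$ by Mehler's formula. So \eqref{EqSobolev} and Fatou's lemma show that $\beta(t,\cdot)$ belongs to the Malliavin--Sobolev space $\mathbb{D}^{1,2}$ for almost all $t$. They also show that the Cameron--Martin norm $|D\beta|(t,\cdot)$ of its derivative, taken jointly measurable, lies in $L^{2}([0,T']\times\mu)$.

Set $\eta:=B_{n}-B$, whose derivative $\dot\eta$ is bounded. Estimate \eqref{EqDomination} applies to $B+\lambda\eta$, uniformly in $\lambda\in[0,1]$ and $n$. A smooth cylindrical functional $F$ of the path up to time $t$ satisfies
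\[
|F(B_{n})-F(B)|\leq\int_{0}^{1}|DF|(B+\lambda\eta)\,d\lambda\;\Bigl(\int_{0}^{t}\dot\eta^{2}ds\Bigr)^{1/2}.
\]
Now $\beta(t,\cdot)$ is a $\mathbb{D}^{1,2}$-limit of such functionals, and by \eqref{EqDomination} both sides converge in $L^{1}$. Thus, almost everywhere,
\[
|\dot\eta(t)|\leq A_{n}(t)\Bigl(\int_{0}^{t}\dot\eta^{2}ds\Bigr)^{1/2}+|e_{n}(t)|,\qquad
A_{n}(t):=\int_{0}^{1}|D\beta|(t,B+\lambda\eta)\,d\lambda .
\]
Minkowski's inequality and \eqref{EqDomination} bound $\Mean(\int_{0}^{T'}A_{n}^{2}dt)^{1/2}$ uniformly in $n$. By Gronwall's lemma, applied path by path,
\[
\int_{0}^{T'}\dot\eta^{2}dt\leq2\int_{0}^{T}e_{n}^{2}\,dt\cdot\exp\Bigl(2\int_{0}^{T'}A_{n}^{2}dt\Bigr)\longrightarrow0\quad\text{in probability.}
\]
On $[T',T]$ the process $\eta$ changes by at most $C(T-T')$, and $T'$ is arbitrary.
\end{proof}

First differences of $Z$ are controlled by (A1) alone.

\begin{lemma} \label{LemmaFirst}
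Assume \textup{(A1)}. Then $\hn{\Delta_{\pm}Z}{m}\leq C_{m}\theta$ for every $m>1$.
\end{lemma}

\begin{proof}
With respect to $(B,\tilde B)$, the martingale part of $\Delta_{+}Y$ has the integrand $Q=(Z^{+}\cos\theta-Z,\;Z^{+}\sin\theta)$, and
\[ |Q|^{2}=\cos\theta\,|\Delta_{+}Z|^{2}+(1-\cos\theta)\bigl(|Z^{+}|^{2}+|Z|^{2}\bigr)\geq\tfrac12|\Delta_{+}Z|^{2}. \]
The terminal value is bounded by $K\theta B^{*}$ and the drift by $K\theta B^{*}(1+|Z|)+C|Q|$. Apply \eqref{EqApriori}. The case of $\Delta_{-}$ is symmetric.
\end{proof}

For $p\leq2$ the function $\gamma^{*}(t,\cdot)$ is uniformly Lipschitz, and Lemma~\ref{LemmaFirst} gives \eqref{EqSobolev}. For $p>2$ it only gives $\Delta_{+}\beta=O(\theta^{\alpha})$. To do better we bound first differences of $S(Z)$ by second differences of $Z$. The backward equation bounds the latter by first differences of $S(Z)$, and for $p<3$ the two estimates can be closed.

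\begin{prop} \label{PropRoot}
Assume \textup{(A1)}, let $2<p<3$ and put $q:=2\alpha\in(1,2)$. Suppose that, for some $\nu'\in(p-1,2)$ and all $\theta\in(0,\frac12]$,
\begin{equation} \label{EqSource}
\Bigl\|\int_{0}^{T}\bigl(\Delta^{2}k+Z\Delta^{2}b\bigr)dt\Bigr\|_{q}\leq C\theta^{\nu'} .
\end{equation}
Then \eqref{EqSobolev} holds.
\end{prop}

\begin{proof}
\emph{Step 1: an energy and its doubling identity.} Let $G(z):=\sgn(z)|z|^{2\alpha-1}$. Since $\frac12<\alpha<1$, we have
\begin{equation} \label{EqElementary}
\begin{split}
|S(z')-S(z)|^{2}&\leq\tfrac{\alpha^{2}}{2\alpha-1}(z'-z)\bigl(G(z')-G(z)\bigr),\\
|G(z')-G(z)|&\leq2|S(z')-S(z)|^{2-1/\alpha}.
\end{split}
\end{equation}
The first line is the elementary inequality of Stroock and Varopoulos; it follows from Cauchy--Schwarz applied to $\int_{z}^{z'}S'$. The second holds because $G=\sgn(S)|S|^{2-1/\alpha}$. For $T'\leq T$ define
\[ E_{T'}(\theta):=\theta^{-2}\Mean\int_{0}^{T'}\Delta_{+}Z\cdot\Delta_{+}G(Z)\,dt\;\in[0,\infty), \]
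and write $E:=E_{T}$. By \eqref{EqElementary},
\begin{equation} \label{EqSbyE}
\Mean\int_{0}^{T'}|\Delta_{\pm}S(Z)|^{2}dt\leq C\theta^{2}E_{T'}(\theta).
\end{equation}
The law of $(B^{\theta_{1}},B^{\theta_{2}})$ depends only on $|\theta_{1}-\theta_{2}|$. Hence, with $c(\theta):=\Mean\int_{0}^{T'}Z(t,B^{\theta})G(Z(t,B))dt$,
\[
\theta^{2}E_{T'}(\theta)=2c(0)-2c(\theta),\qquad
\Mean\int_{0}^{T'}\Delta^{2}Z\cdot\Delta^{2}G(Z)\,dt=6c(0)-8c(\theta)+2c(2\theta).
\]
The last expression equals $4\theta^{2}(E_{T'}(\theta)-E_{T'}(2\theta))$. The exponent $q'$ conjugate to $q$ satisfies $(2-1/\alpha)q'=2$. By \eqref{EqElementary} and \eqref{EqSbyE}, the norm of $\Delta^{2}G(Z)$ in $L^{q'}(\Omega\times[0,T])$ is therefore at most $C\theta^{2-1/\alpha}E(\theta)^{1/q'}$. As $1/\alpha=p-1$, H\"older's inequality yields
\begin{equation} \label{EqDoubling}
E_{T'}(\theta)\leq E_{T'}(2\theta)+C\,\theta^{-(p-1)}\,\|\Delta^{2}Z\|_{L^{q}(\Omega\times[0,T'])}\,E(\theta)^{1/q'} .
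\end{equation}

\emph{Step 2: removing the terminal cost.} Let $v(t,\cdot):=P_{T-t}g$ and
\[ Z_{0}(t):=\partial_{x}v(t,X(t)),\qquad \bar Y(t):=Y(t)-v(t,X(t)),\qquad \bar Z:=Z-Z_{0}. \]
The first three space derivatives of $v$ are bounded by $C$, $C(T-t)^{-1/2}$ and $C(T-t)^{-1}$. So $|\Delta^{2}Z_{0}(t)|\leq C(B^{*})^{2}\min\{1,\theta^{2}/(T-t)\}$. Since $2/q=p-1$, integration gives
\begin{equation} \label{EqTerminal}
\begin{gathered}
\Bigl\|\int_{0}^{T}|\Delta^{2}Z_{0}|\,dt\Bigr\|_{q}\leq C\theta^{\nu'},\qquad
\|\Delta^{2}Z_{0}\|_{L^{q}(\Omega\times[0,T])}\leq C\theta^{p-1},\\
\|\Delta^{2}Z_{0}\|_{L^{q}(\Omega\times[0,T'])}\leq C_{T'}\theta^{2}\quad\text{for }T'<T .
\end{gathered}
\end{equation}

\emph{Step 3: second differences of $\bar Z$.} We have $\bar Y(t)=\int_{t}^{T}(k+bZ+H(s,Z))ds-\int_{t}^{T}\bar Z\,dB$. Let $Q$ be the integrand of the martingale part of $\Delta^{2}\bar Y$. Its first component is $(\bar Z^{+}+\bar Z^{-})\cos\theta-2\bar Z$, so
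\begin{equation} \label{EqQ}
|\Delta^{2}\bar Z|\leq|Q|+\theta^{2}(|\bar Z^{+}|+|\bar Z^{-}|).
\end{equation}
Expanding the product and using \eqref{EqTaylor}, we find
\begin{align*}
\Delta^{2}(bZ)&=Z\Delta^{2}b+b\,\Delta^{2}Z+\sum\nolimits_{\pm}\Delta_{\pm}b\,\Delta_{\pm}Z,\\
|\Delta^{2}H(t,Z)|&\leq|\Delta^{2}Z|+\sum\nolimits_{\pm}|\Delta_{\pm}Z|\,|\Delta_{\pm}S(Z)| .
\end{align*}
Thus \eqref{EqApriori} applies to $U(t):=\Delta^{2}\bar Y(t)+\int_{0}^{t}(\Delta^{2}k+Z\Delta^{2}b)ds$. Here $\xi$ is the integral in \eqref{EqSource}, and
\[
f=C|\Delta^{2}Z_{0}|+\sum\nolimits_{\pm}\Bigl(C\theta^{2}|\bar Z^{\pm}|+|\Delta_{\pm}Z|\bigl(K\theta B^{*}+|\Delta_{\pm}S(Z)|\bigr)\Bigr).
\]
Choose $m$ with $1/m+1/2=1/q$. By Lemma~\ref{LemmaFirst} and \eqref{EqSbyE},
\[
\Bigl\|\int_{0}^{T}|\Delta_{\pm}Z|\,|\Delta_{\pm}S(Z)|\,dt\Bigr\|_{q}\leq\hn{\Delta_{\pm}Z}{m}\,\hn{\Delta_{\pm}S(Z)}{2}\leq C\theta^{2}E(\theta)^{1/2}.
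\]
The other terms of $f$ contribute at most $C\theta^{\nu'}$. With \eqref{EqQ} and $q<2$ we conclude that
\begin{equation} \label{EqSecond}
\|\Delta^{2}\bar Z\|_{L^{q}(\Omega\times[0,T])}\leq C\hn{\Delta^{2}\bar Z}{q}\leq C\theta^{\nu'}\bigl(1+E(\theta)\bigr)^{1/2}.
\end{equation}

\emph{Step 4: iteration.} Put $\varkappa:=\frac12+\frac1{q'}<1$. Inserting \eqref{EqTerminal} and \eqref{EqSecond} into \eqref{EqDoubling} with $T'=T$ gives
\[ E(\theta)\leq E(2\theta)+C(1+E(\theta))^{\varkappa}. \]
So $M_{l}:=\max_{0\leq i\leq l}E(2^{-i})$ satisfies $M_{l}\leq E(1)+Cl(1+M_{l})^{\varkappa}$ and grows at most polynomially in $l$. For $T'<T$ the same estimates give
\[ E_{T'}(2^{-l})\leq E_{T'}(2^{-l+1})+C_{T'}\,2^{-l(\nu'-p+1)}(1+M_{l}). \]
As $\nu'>p-1$, the sequence $E_{T'}(2^{-l})$ is bounded. Finally $|\Delta_{+}\beta|\leq K\theta B^{*}+|\Delta_{+}S(Z)|$, and \eqref{EqSobolev} follows from \eqref{EqSbyE}.
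\end{proof}

\begin{thrm} \label{ThExistence}
Assume \textup{(A1)} and one of the following:
\begin{enumerate}
\item[\textup{(i)}] $1<p\leq2$;
\item[\textup{(ii)}] \textup{(A2)} holds and $1<p<3$;
\item[\textup{(iii)}] \textup{(A3)} holds and $1<p<1+\nu$.
\end{enumerate}
Then for every $\phi\in D_{0}$ each stochastic basis carries exactly one optimal control for \eqref{EqState}--\eqref{EqCost}, up to null sets, and this control is strong.
\end{thrm}

\begin{proof}
We check \eqref{EqSobolev}. For $p\leq2$ this has been done, so let $p>2$. Writing $B^{\pm\theta}=B\pm\tilde B\sin\theta+(\cos\theta-1)B$, we see that (A1) and (A3) imply $|\Delta^{2}b|+|\Delta^{2}k|\leq C\theta^{\nu}(B^{*})^{2}$. So in case (iii) estimate \eqref{EqSource} holds for any $\nu'\in(p-1,\nu)$. In case (ii) it holds for any $\nu'\in(p-1,2)$ by Lemma~\ref{LemmaAveraging} in the Appendix. Proposition~\ref{PropRoot} applies in both cases.

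By Proposition~\ref{PropStability}, solutions of \eqref{EqClosedLoop} are pathwise unique. By the Yamada--Watanabe theorem \citep[Theorem~IX.1.7]{revuzyor99}, there is a solution on every stochastic basis, and it is adapted to $W$. Proposition~\ref{PropVerification} completes the proof.
\end{proof}

\section{Non-existence above the critical exponents} \label{SectExample}

Two examples are constructed together. In \emph{Case P} (point delay) we fix $p>3$ and set $\nu:=2$. In \emph{Case S} (sampling) we fix $\nu\in[1,2]$ and $p>1+\nu$. In both cases $\lambda:=1/(\nu\alpha)>1$. Let $T=r=2$ and $\phi=0$, so that $X=B$.

Put $\ell_{j}:=5^{-j}$. \emph{Block $j$} is the interval $[\ell_{j},\ell_{j-1}]$. It consists of the four windows $[i\ell_{j},(i+1)\ell_{j}]$, $i=1,\dots,4$. A running cost will act in the first window, and nothing will happen in the second. The delay will read the path in the third window, and the control will act in the fourth. Fix a smooth function $0\leq\omega\leq2$ with compact support in $(0,1)$ and integral one. Then $\omega_{j,i}(t):=\ell_{j}^{-1}\omega(t/\ell_{j}-i)$ is a probability density on the $i$-th window.

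Choose $M\geq4/\alpha$ with $M(\lambda-1)/2\geq6\lambda+1$. We use the blocks $j\geq j_{0}$, where the large integer $j_{0}\geq M$ is fixed in Lemma~\ref{LemmaValue}. Constants in this section do not depend on $j$ or $j_{0}$. Define
\begin{gather*}
N_{j_{0}-1}:=\ell_{j_{0}-1}^{-M},\qquad N_{j}:=\bigl(N_{j-1}\,\ell_{j}^{2+13\alpha/4}\bigr)^{\lambda},\\
\rho_{j}:=\ell_{j}^{2}N_{j}^{-\nu},\qquad d_{j}:=\rho_{j}^{\alpha}\ell_{j}^{2+\alpha}.
\end{gather*}
Then, for $j\geq j_{0}$,
\begin{equation} \label{EqScales}
N_{j-1}d_{j}=\ell_{j}^{-\alpha/4},\qquad N_{j}\geq N_{j-1}/\ell_{j},\qquad N_{j}\geq\ell_{j}^{-M}.
\end{equation}
The identity is immediate. The inequalities follow by induction: if $N_{j-1}\geq\ell_{j-1}^{-M}\geq\ell_{j}^{-M/2}$, then $N_{j}/N_{j-1}\geq N_{j-1}^{\lambda-1}\ell_{j}^{6\lambda}\geq\ell_{j}^{-1}\geq5^{M}$. It is here that we need $p>1+\nu$.

Let $a_{j}:=\rho_{j}N_{j}\ell_{j}^{1/2}$ in Case P and $a_{j}:=\rho_{j}$ in Case S. In both cases $a_{j}\leq\ell_{j}^{2}/N_{j}$. With sums over $j\geq j_{0}$, set
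\begin{gather*}
\chi:=\sum\ell_{j}^{2}\,\omega_{j,4},\qquad g(x):=-e\cos x,\\
b(t,\psi):=\sum a_{j}\,\omega_{j,3}(t-1)\cdot
\begin{cases}\cos\bigl(N_{j}\psi(-1)\bigr)&\text{in Case P,}\\
\cos\bigl(N_{j}\psi(3\ell_{j}-t)\bigr)&\text{in Case S.}\end{cases}
\end{gather*}
The summands have disjoint supports in time. Hence $\chi$ is Lipschitz and $b$ satisfies (A1). In Case P, $b$ is Lipschitz in $t$ as well. In Case S it satisfies (A3), because $|\cos(x+y)+\cos(x-y)-2\cos x|\leq4|y|^{\nu}$.

The drift $b$ vanishes on $[0,1]$. Its integral over $[1,2]$ equals $\sum R_{j}$, where the \emph{reading} $R_{j}$ is given by
\begin{equation} \label{EqReading}
R_{j}=\rho_{j}\operatorname{Re}\bigl(e^{\mathrm{i}N_{j}B(3\ell_{j})}\zeta_{j}\bigr).
\end{equation}
Here $\zeta_{j}:=1$ in Case S, while in Case P
\[ \zeta_{j}:=N_{j}\ell_{j}^{1/2}\int\omega_{j,3}(t)\,e^{\mathrm{i}N_{j}(B(t)-B(3\ell_{j}))}dt . \]

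\begin{lemma} \label{LemmaZeta}
Under $\mu$ we have $\|\zeta_{j}\|_{m}\leq C_{m}$ for every $m$, and $\Prb(|\zeta_{j}|\leq\varepsilon)\leq C\varepsilon$ for $\varepsilon\geq\ell_{j}$.
\end{lemma}

\begin{proof}
Only Case P needs proof. By scaling, $\zeta_{j}=n\int_{0}^{1}\omega e^{\mathrm{i}nw}dt$ with a Wiener process $w$ and $n=N_{j}\ell_{j}^{1/2}\geq\ell_{j}^{-3}$. It\^o's formula for $\omega e^{\mathrm{i}nw}$ gives
\[ \zeta_{j}=2\mathrm{i}\int_{0}^{1}\omega e^{\mathrm{i}nw}dw+\frac2n\int_{0}^{1}\omega'e^{\mathrm{i}nw}dt, \]
and the moment bounds follow. Up to $O(1/n)$, $\operatorname{Im}\zeta_{j}$ is the terminal value of a continuous martingale with quadratic variation $2\int\omega^{2}dt+2\int\omega^{2}\cos(2nw)dt$. The second term is $O(1/n)$ in $L^{2}$, by the same formula with $\omega^{2}$ and $2n$. Writing the martingale as a time-changed Wiener process, we see that $\operatorname{Im}\zeta_{j}$ is within $Cn^{-1/2}$ in $L^{2}$ of a Gaussian variable with variance $2\int\omega^{2}dt$. Hence $\Prb(|\zeta_{j}|\leq\varepsilon)\leq C\varepsilon+C/(n\varepsilon^{2})\leq C\varepsilon$.
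\end{proof}

It remains to define the running cost. It will be a function $k(t,x)$ of the present state only, and its purpose is to remove every incentive to act other than the readings already made. Let $\bar t:=\ell_{j_{0}-1}$. On $[\bar t,2]$ set $k(t,x):=2\omega(2t-1)e^{t/2}\cos x$. There $\chi=0$, so \eqref{EqBSDE} is linear. Since $e^{t/2}\cos(x+W(t))$ is a martingale,
\[
Y(\bar t)=V_{j_{0}-1}\bigl(B(\bar t),\textstyle\sum R_{j}\bigr),\qquad
V_{j_{0}-1}(x,y):=e^{\bar t/2}\bigl(\cos x-\cos(x+y)\bigr).
\]
We proceed backwards through the blocks. For $t\in\{\ell_{j},3\ell_{j}\}$, start a Wiener process $B$ from $x$ at time $t$. Consider on $[t,\bar t]$ the backward equation with driver $k+H$ and terminal value
\[ \xi^{y}:=V_{j_{0}-1}\bigl(B(\bar t),\,y+R_{j}+\dots+R_{j_{0}}\bigr). \]
Denote its initial value by $V_{j}(x,y)$ if $t=\ell_{j}$ and by $\tilde V_{j}(x,y)$ if $t=3\ell_{j}$. These functions are bounded and continuous. By comparison they are $2$-Lipschitz in $y$. On block $j$ let $k$ vanish outside the first window. This determines $\tilde V_{j}$, and on the first window we set
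\[ k(t,\cdot):=-\omega_{j,1}(t)\,P_{3\ell_{j}-t}\tilde V_{j}(\cdot,0). \]
As $\chi=0$ on $[\ell_{j},3\ell_{j}]$, it follows that
\begin{equation} \label{EqFlat}
V_{j}(\cdot,y)=P_{2\ell_{j}}\bigl(\tilde V_{j}(\cdot,y)-\tilde V_{j}(\cdot,0)\bigr),\qquad\text{so}\quad V_{j}(\cdot,0)=0 .
\end{equation}
The Markov property and the argument of Proposition~\ref{PropVerification}, applied on $[3\ell_{j},5\ell_{j}]$, give
\begin{equation} \label{EqDPP}
\tilde V_{j}(x,y)=\inf_{u}\Mean\Bigl(\int\tfrac1p|u|^{p}dt+V_{j-1}\Bigl(x+W(5\ell_{j})-W(3\ell_{j})+\int\chi u\,dt,\;y+R_{j}\Bigr)\Bigr).
\end{equation}
Since $|R_{j}|\leq a_{j}$, we have $|\tilde V_{j}(\cdot,0)|\leq2a_{j}$. So $k$, $\partial_{x}k$ and $\partial_{t}k$ are bounded by $Ca_{j}\ell_{j}^{-2}\leq C$ on block $j$, and $k$ is bounded and Lipschitz on $[0,2]\times\R$. The data are now complete and satisfy (A1). By the Markov property, the solution of \eqref{EqBSDE} satisfies
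\begin{equation} \label{EqMarkov}
Y(\ell_{j-1})=V_{j-1}\bigl(B(\ell_{j-1}),y_{j}\bigr),\qquad y_{j}:=\sum\nolimits_{i\geq j}R_{i}.
\end{equation}

\begin{lemma} \label{LemmaValue}
If $j_{0}$ is large enough, there are smooth functions $h_{j}$, $j\geq j_{0}-1$, with $|h_{j}'|\leq2$, $|h_{j}''|\leq2$ and $h_{j}'(0)\geq\frac12$ such that, for $|y|\leq1$,
\begin{equation} \label{EqExpansion}
|V_{j}(x,y)-yh_{j}(x)|\leq C|y|^{1+\alpha},\qquad
|\partial_{x}V_{j}(x,y)-yh_{j}'(x)|\leq C\ell_{j}^{-1/2}|y|^{1+\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Take $h_{j_{0}-1}:=e^{\bar t/2}\sin$. For $j\geq j_{0}$, let $Z^{y}$ be the integrand in the equation defining $\tilde V_{j}(x,y)$. By \eqref{EqApriori}, $\hn{Z^{y}-Z^{0}}{m}\leq C_{m}|y|$. The constant does not involve $k$, which cancels in the difference. Let $\Mean^{*}$ refer to the measure under which $B$ has drift $\partial_{z}H(t,Z^{0})$. Then
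\[
\tilde V_{j}(x,y)-\tilde V_{j}(x,0)=\Mean^{*}\Bigl(\xi^{y}-\xi^{0}+\int\bigl(H(t,Z^{y})-H(t,Z^{0})-\partial_{z}H(t,Z^{0})(Z^{y}-Z^{0})\bigr)dt\Bigr).
\]
By \eqref{EqTaylor} the integrand is bounded by $2|Z^{y}-Z^{0}|^{1+\alpha}$. Using \eqref{EqDomination} we obtain
\begin{equation} \label{EqTildeExpansion}
\tilde V_{j}(x,y)-\tilde V_{j}(x,0)=y\tilde h_{j}(x)+O(|y|^{1+\alpha}),\qquad
\tilde h_{j}(x):=\Mean^{*}\bigl(\partial_{y}\xi^{y}|_{y=0}\bigr).
\end{equation}
In view of \eqref{EqFlat}, this proves \eqref{EqExpansion} with $h_{j}:=P_{2\ell_{j}}\tilde h_{j}$.

The derivatives are bounded by induction. Suppose $|h_{j-1}'|\leq2$. Estimate \eqref{EqDPP} from above by taking $u=0$, and from below by dropping the control cost and using $|\int\chi u\,dt|\leq\ell_{j}^{2}$. For $0<y\leq1$ this gives
\[ \tilde V_{j}(\cdot,y)-\tilde V_{j}(\cdot,0)=yP_{2\ell_{j}}h_{j-1}+O\bigl(a_{j}+y^{1+\alpha}+y\ell_{j}^{2}\bigr). \]
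Compare with \eqref{EqTildeExpansion} at $y=a_{j}^{1/2}$. As $a_{j}^{\alpha/2}\leq\ell_{j}^{M\alpha/2}\leq\ell_{j}^{2}$, we get $|\tilde h_{j}-P_{2\ell_{j}}h_{j-1}|\leq C\ell_{j}^{2}$. So the first two derivatives of $h_{j}-P_{4\ell_{j}}h_{j-1}$ are bounded by $C\ell_{j}$. Those of $h_{j}-e^{\ell_{j}/2}\sin$ are therefore bounded by $C\sum_{i\geq j_{0}}\ell_{i}$, which is at most $\frac12$ for large $j_{0}$.
\end{proof}

We can now identify the displacement $D_{j}:=\int_{4\ell_{j}}^{5\ell_{j}}\chi\,\gamma^{*}(t,Z)\,dt$ which an optimal control produces in block $j$.

\begin{prop} \label{PropResponse}
There are numbers $c_{j}$, bounded below by a positive constant, such that for every solution of \eqref{EqClosedLoop} and all $j\geq j_{0}$
\[ \Mean\bigl|D_{j}+c_{j}d_{j}S(R_{j}/\rho_{j})\bigr|\leq Cd_{j}\ell_{j}^{\alpha/2}. \]
\end{prop}

\begin{proof}
By \eqref{EqDomination} it suffices to prove the bound in $L^{2}(\mu)$. Put $z:=h_{j-1}'(0)R_{j}$. From Lemma~\ref{LemmaZeta} and \eqref{EqScales} we have $\|y_{j}\|_{m}\leq C_{m}\rho_{j}$, $\|y_{j}-R_{j}\|_{m}\leq C_{m}\rho_{j}\ell_{j}$ and $|y_{j}|^{\alpha}\leq C\ell_{j}^{4}$. By Lemma~\ref{LemmaValue},
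\begin{equation} \label{EqGradient}
|\partial_{x}V_{j-1}(x,y_{j})-z|\leq C|y_{j}|\bigl(|x|+\ell_{j}^{1/2}\bigr)+2|y_{j}-R_{j}| .
\end{equation}
On $[4\ell_{j},5\ell_{j}]$ the driver of \eqref{EqBSDE} is $H$. The adapted process
\[ V_{j-1}\bigl(B(4\ell_{j}),y_{j}\bigr)+z\bigl(B(t)-B(4\ell_{j})\bigr)+\int_{t}^{5\ell_{j}}H(s,z)\,ds \]
solves a backward equation with the same driver and with integrand $z$. By \eqref{EqMarkov} and \eqref{EqGradient}, the two terminal values differ by at most $C\rho_{j}\ell_{j}$ in $L^{2}(\mu)$. Thus \eqref{EqApriori} gives $\Mean\int_{4\ell_{j}}^{5\ell_{j}}|Z-z|^{2}dt\leq C\rho_{j}^{2}\ell_{j}^{2}$. Since $|\chi z|\leq1$,
\[
\int_{4\ell_{j}}^{5\ell_{j}}\chi\,\gamma^{*}(t,z)\,dt=-c_{j}d_{j}S(R_{j}/\rho_{j}),\qquad
c_{j}:=h_{j-1}'(0)^{\alpha}\int_{0}^{1}\omega^{1+\alpha}dt .
\]
By the H\"older continuity of $S$ and Jensen's inequality, this differs from $D_{j}$ by at most $C\ell_{j}^{2+\alpha}\bigl(\ell_{j}^{-1}\int_{4\ell_{j}}^{5\ell_{j}}|Z-z|^{2}dt\bigr)^{\alpha/2}$. The $L^{2}(\mu)$-norm of this bound is at most $Cd_{j}\ell_{j}^{\alpha/2}$.
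\end{proof}

By \eqref{EqScales}, the displacement in block $j$ typically covers many wavelengths of the next reading. Two solutions that are out of phase in one block should therefore be out of phase in the next. The following lemma supplies the estimate needed.

\begin{lemma} \label{LemmaCircle}
Let $0<\varepsilon\leq1$, $\dist(\vartheta,2\pi\Z)\geq\varepsilon$, $\Lambda>0$, $x\in\R$ and $F(\theta):=S(\cos\theta)-S(\cos(\theta+\vartheta))$. The set of $\theta\in[0,2\pi)$ with $\dist(x+\Lambda F(\theta),2\pi\Z)\leq10\varepsilon$ has Lebesgue measure at most $C(\varepsilon^{\alpha/2}+\Lambda^{-1}\varepsilon^{-\alpha/2})$.
\end{lemma}

\begin{proof}
Let $\delta:=\dist(\vartheta,2\pi\Z)$. The function $F$ is absolutely continuous, $|F|\leq2\delta^{\alpha}$, and $F'(\theta)=\Psi(\sin(\theta+\vartheta))-\Psi(\sin\theta)$, where $\Psi(y):=\alpha y(1-y^{2})^{(\alpha-1)/2}$ satisfies $\Psi'\geq\alpha$. Moreover, $\sin(\theta+\vartheta)-\sin\theta=2\sin(\vartheta/2)\cos(\theta+\vartheta/2)$.

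Put $\eta:=\varepsilon^{\alpha/2}$ and discard the set where $|\cos(\theta+\vartheta/2)|<\eta$, whose measure is at most $C\eta$. Two arcs remain. On each of them $F$ is monotone with $|F'|\geq\delta\eta/C$. The range of $x+\Lambda F$ meets at most $C(1+\Lambda\delta^{\alpha})$ of the intervals $2\pi l+[-10\varepsilon,10\varepsilon]$. The measure in question is therefore at most
\[ C\eta+C(1+\Lambda\delta^{\alpha})\frac{\varepsilon}{\Lambda\delta\eta}\leq C\Bigl(\eta+\frac1{\Lambda\eta}+\frac{\varepsilon^{\alpha}}{\eta}\Bigr). \qedhere \]
\end{proof}

\begin{thrm} \label{ThNonExistence}
In each of the following cases there is a problem \eqref{EqState}--\eqref{EqCost} satisfying \textup{(A1)}, with $\phi=0$ and no delay in the costs, which has no strong optimal control.
\begin{enumerate}
\item[\textup{(i)}] $p>3$ is arbitrary, $b(t,\psi)=\tilde b(t,\psi(-1))$, and $\tilde b$, $k$, $g$, $\chi$ are Lipschitz in all their variables.
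\item[\textup{(ii)}] $\nu\in[1,2]$ and $p>1+\nu$ are arbitrary, and \textup{(A3)} holds.
\end{enumerate}
\end{thrm}

\begin{proof}
Take the data of Case P for (i) and those of Case S for (ii). Suppose that a strong optimal control exists. Then \eqref{EqClosedLoop} has a solution $B=\Xi(W)$ adapted to $W$, with $\Xi$ measurable. Fix $n>j_{0}$. Let $W'$ equal an independent Wiener process on $[0,\ell_{n}]$ and have the increments of $W$ afterwards. Set $B':=\Xi(W')$ and mark by a prime the quantities belonging to $B'$. The pair $(B',W')$ has the law of $(B,W)$. As $n\to\infty$, $W'\to W$ uniformly, so $B'\to B$ in probability by Lusin's theorem.

For $j_{0}\leq j\leq n$ define
\[
\varepsilon_{j}:=\ell_{j}^{\alpha/8},\qquad \vartheta_{j}:=N_{j}\bigl(B'(\ell_{j})-B(\ell_{j})\bigr),\qquad
A_{j}:=\{\dist(\vartheta_{j},2\pi\Z)\geq\varepsilon_{j}\}.
\]
A Gaussian variable with variance at least one has, modulo $2\pi$, a density bounded by an absolute constant. Since $B(\ell_{n})$ and $B'(\ell_{n})$ are independent, \eqref{EqDomination} gives $\Prb(A_{n}^{c})\leq C\varepsilon_{n}^{1/2}$.

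Let $j_{0}<j\leq n$. On $[\ell_{j},4\ell_{j}]$ both $B$ and $B'$ have the increments of $W$. So $\zeta_{j}'=\zeta_{j}$, this variable has the same law as under $\mu$, and by \eqref{EqReading}
\[
R_{j}=\rho_{j}|\zeta_{j}|\cos\Theta,\qquad R_{j}'=\rho_{j}|\zeta_{j}|\cos(\Theta+\vartheta_{j}),\qquad
\Theta:=N_{j}B(3\ell_{j})+\arg\zeta_{j}.
\]
Let $\mathcal{G}$ be generated by $\zeta_{j}$ and the paths of $W,W'$ up to time $\ell_{j}$. The increment $W(3\ell_{j})-W(\ell_{j})$ is independent of $\mathcal{G}$. Hence, given $\mathcal{G}$, the angle $\Theta$ has a density bounded by an absolute constant.

We have $\vartheta_{j-1}=(N_{j-1}/N_{j})\vartheta_{j}+N_{j-1}(D_{j}'-D_{j})$. With $F$ as in Lemma~\ref{LemmaCircle} for $\vartheta=\vartheta_{j}$, Proposition~\ref{PropResponse} and \eqref{EqScales} turn this into
\[
\vartheta_{j-1}=\frac{N_{j-1}}{N_{j}}\vartheta_{j}+\Lambda F(\Theta)+\varrho,\qquad
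\Lambda:=c_{j}\varepsilon_{j}^{-2}|\zeta_{j}|^{\alpha},\qquad \Mean|\varrho|\leq C\varepsilon_{j}^{2}.
\]
By Markov's inequality and Lemma~\ref{LemmaZeta}, the events $\{|\varrho|>\varepsilon_{j}\}$ and $\{|\zeta_{j}|\leq\varepsilon_{j}\}$ have probability at most $C\varepsilon_{j}$. Outside the second one, $\Lambda^{-1}\leq C\varepsilon_{j}$. The variables $\vartheta_{j}$ and $\Lambda$ are $\mathcal{G}$-measurable, and $\varepsilon_{j-1}\leq5\varepsilon_{j}$. Applying Lemma~\ref{LemmaCircle} conditionally on $\mathcal{G}$, we obtain
\[ \Prb(A_{j}\setminus A_{j-1})\leq C\varepsilon_{j}^{\alpha/2}, \]
with $C$ independent of $j$ and $n$. These bounds are summable. So there is a fixed $j_{1}$ with $\Prb(A_{j_{1}})\geq\frac12$ for all large $n$. This contradicts the convergence of $B'(\ell_{j_{1}})$ to $B(\ell_{j_{1}})$ in probability.
\end{proof}

\section{Convergence of nearly optimal strategies} \label{SectConvergence}

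The compactness arguments of \citet{fischerreiss07} give convergence in law of approximating strategies along subsequences. Suppose now that the approximations, for instance piecewise constant ones, are all driven by the same Wiener process. The critical exponents then decide whether convergence in probability can be guaranteed. Call admissible controls $u_{n}$ on one stochastic basis a \emph{minimising sequence} if $J(u_{n})\to\inf J$.

\begin{thrm} \label{ThConvergence}
Under the assumptions of Theorem~\ref{ThExistence}, the states of every minimising sequence converge to the optimal state, uniformly on $[0,T]$ in probability. In the examples of Theorem~\ref{ThNonExistence}, no minimising sequence of strong controls has states that converge in this sense.
\end{thrm}

\begin{proof}
Let $\phi(0)+B_{n}$ be the state under $u_{n}$, and put $\gamma_{n}(t):=\gamma^{*}(t,Z(t,B_{n}))$ and $\kappa(\gamma):=|\gamma|^{p}/p$. By the first order condition for $\gamma_{n}$, the integrand in \eqref{EqRegret} is at least
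\[ \kappa(u_{n})-\kappa(\gamma_{n})-\kappa'(\gamma_{n})(u_{n}-\gamma_{n}). \]
This is a continuous function of $(u_{n},\gamma_{n})\in\Gamma^{2}$ which is positive off the diagonal. So $e_{n}:=\chi(u_{n}-\gamma_{n})$ satisfies $\hn{e_{n}}{2}\to0$, and $B_{n}=W+\int_{0}^{\cdot}(\beta(t,B_{n})+e_{n})dt$. The first assertion follows from Proposition~\ref{PropStability}, as \eqref{EqSobolev} was verified in the proof of Theorem~\ref{ThExistence}.

Now let the $u_{n}$ be strong and suppose that $B_{n}\to B$ uniformly in probability. Then $B$ is adapted to $W$. It inherits \eqref{EqDomination} for bounded continuous $\Phi$, and hence for all $\Phi$. Approximating $\beta$ in $L^{2}([0,T]\times\mu)$ by bounded continuous functions, we see that $\Mean\int_{0}^{T}|\beta(t,B_{n})-\beta(t,B)|\,dt\to0$. So $B$ solves \eqref{EqClosedLoop}, and $\gamma^{*}(t,Z(t,B))$ is a strong optimal control. In the examples of Theorem~\ref{ThNonExistence} there is none.
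\end{proof}

We have not decided the borderline cases $p=3$ under (A2) and $p=1+\nu$, $\nu>1$, under (A3). Exit times and non-constant diffusion coefficients, both of which \citet{fischerreiss07} allow, are not covered either.

\appendix
\section*{Appendix}

We use the notation of Section~\ref{SectExistence}. The estimate of \citet[Proposition~2.2]{davie07} is needed in the following form. Let $w$ be a Wiener process in $\R^{d}$ with any starting point, and let $\Psi(t,x)$ be a bounded Borel vector field, smooth in $x$ with bounded derivatives. Then
\begin{equation} \label{EqDavie}
\Bigl\|\int_{0}^{\delta}\operatorname{div}\Psi(t,w(t))\,dt\Bigr\|_{m}\leq C(m,d)\,\delta^{1/2}\sup|\Psi|,\qquad m<\infty .
\end{equation}
It is stated there for $d=1$, $\delta=1$ and smooth $\Psi$ with compact support. The general case follows by approximation, scaling, and conditioning on all coordinates but one.

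\begin{lemma} \label{LemmaAveraging}
Assume \textup{(A1)} and \textup{(A2)}, and let $1<q<2$. For $\theta\in(0,\frac12]$,
\[ \Bigl\|\int_{0}^{T}\bigl(\Delta^{2}k+Z\Delta^{2}b\bigr)dt\Bigr\|_{q}\leq C\theta^{2}\log(1/\theta). \]
\end{lemma}

\begin{proof}
\emph{Step 1: averaging.} We show that, for $f\in\{b,k\}$, every interval $I\subset[0,T]$ and every $m<\infty$,
\begin{equation} \label{EqAverage}
\Bigl\|\int_{I}\Delta^{2}f\,dt\Bigr\|_{m}\leq C_{m}\theta^{2}|I|^{1/2}.
\end{equation}
After splitting $I$ into a bounded number of pieces, we may assume that $I=[t_{0},t_{1}]$ has no $r_{i}$ in its interior and that $8|I|\leq r_{i}-r_{i-1}$ for all $i$. Let $r_{0},\dots,r_{n'}$ be the delays not exceeding $t_{0}$. The other delays read the initial segment, and we absorb them into the time dependence. Replacing $B^{\pm\theta}$ by $B\pm\tilde B\sin\theta$ changes $\Delta^{2}f$ by at most $C\theta^{2}B^{*}$. The integrand then becomes
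\[ F(t,\xi(t)+\eta(t))+F(t,\xi(t)-\eta(t))-2F(t,\xi(t)), \]
where $\xi(t):=(B(t-r_{i}))_{i\leq n'}$, $\eta(t):=\sin\theta\,(\tilde B(t-r_{i}))_{i\leq n'}$, and $F(t,\cdot)$ is uniformly Lipschitz. By mollification we may take $F$ smooth in space. Condition on $\tilde B$. The integrand equals $\operatorname{div}\Psi(t,\xi(t))$ for
\[
\Psi(t,x):=\eta(t)\int_{-1}^{1}(1-|\lambda|)\,\eta(t)\cdot\nabla F(t,x+\lambda\eta(t))\,d\lambda,\qquad
|\Psi|\leq C\theta^{2}\|\tilde B\|_{\infty}^{2}.
\]
The intervals $I-r_{i}$ are disjoint, so $w:=\xi-\xi(t_{0})$ is a Wiener process on $I$. It is not independent of $\xi(t_{0})$, however. We have
\[ \xi_{i-1}(t_{0})-\xi_{i}(t_{0})=w_{i}(t_{1})+G_{i},\qquad 1\leq i\leq n', \]
where $w$, $\xi_{n'}(t_{0})$ and the $G_{i}$ are independent, and $G_{i}$ is centred Gaussian with variance $v_{i}\geq7|I|$. Consider the law of $(w,\xi(t_{0}))$ obtained by omitting the terms $w_{i}(t_{1})$ here. Under that law \eqref{EqDavie} applies. The true law has a density with respect to it whose second moment is $\prod_{i}\Mean\exp(w_{i}(t_{1})^{2}/v_{i})\leq2^{n}$. The Cauchy--Schwarz inequality, \eqref{EqDavie} with exponent $2m$, and integration over $\tilde B$ prove \eqref{EqAverage}.

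\emph{Step 2: time regularity of $Z$.} Let $\Pi_{l}$ be the orthogonal projection of $L^{2}([0,T])$ onto the functions that are constant on the dyadic intervals of length $\delta:=T2^{-l}$. Adapting the argument of \citet{zhang04}, we show that
\begin{equation} \label{EqPathReg}
\hn{Z-\Pi_{l}Z}{2}\leq C2^{-l/2}.
\end{equation}
By \eqref{EqApriori} we may mollify $\tilde b$, $\tilde k$, $g$ in space, since the constants below depend only on $K$, $n$, $T$. Let $c_{i}:=\partial_{i}\tilde k+Z\partial_{i}\tilde b$, evaluated along $X$, and $\Upsilon:=b+\partial_{z}H(t,Z)$. For $a\in[0,T]$, let $(U^{a},Q^{a})$ solve on $[0,T]$
\[
U^{a}(t)=g'(X(T))+\int_{t}^{T}\Bigl(\sum_{i}\mathbf{1}_{\{s-r_{i}\geq a\}}c_{i}(s)+\Upsilon(s)Q^{a}(s)\Bigr)ds-\int_{t}^{T}Q^{a}dB .
\]
By Proposition~5.3 in \citet{elkarouietal97}, $U^{a}(t)$ is the Malliavin derivative $D_{a}Y(t)$ for $t\geq a$, and $Z(a)=U^{a}(a)$ for almost all $a$. Under the measure which gives $B$ the drift $\Upsilon$, it follows that
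\[ |Z(a)|\leq C+C\,\Mean^{\Upsilon}\Bigl(\int_{a}^{T}|Z|\,ds\Bigm|\mathcal{F}_{a}\Bigr). \]
Gronwall's lemma, applied to conditional expectations, shows that $Z$ is bounded. So are the $c_{i}$. The source terms for $a$ and $a'$ thus differ by at most $C|a-a'|$ in $L^{1}([0,T])$, whence
\[ |U^{a}-U^{a'}|\leq C|a-a'|,\qquad \hn{Q^{a}-Q^{a'}}{2}\leq C|a-a'|,\qquad \hn{Q^{0}}{2}\leq C . \]
Summing over neighbouring grid points shows that $Q^{*}:=\max_{i}|Q^{i\delta}|$ satisfies $\hn{Q^{*}}{2}\leq C$. For a grid point $a$ and almost all $t\in[a,a+\delta)$,
\[
\Mean|Z(t)-U^{a}(a)|^{2}\leq C\delta^{2}+2\Mean|U^{a}(t)-U^{a}(a)|^{2}\leq C\delta^{2}+C\Mean\int_{a}^{a+\delta}|Q^{*}|^{2}ds .
\]
Integrate over $t$ and sum over $a$. As $\Pi_{l}Z$ is the best piecewise constant approximation on every path, \eqref{EqPathReg} follows.

\emph{Step 3: summation over scales.} The term $\Delta^{2}k$ is covered by \eqref{EqAverage}. Let $1/m+1/2=1/q$, and let $L$ be the least integer with $2^{-L}\leq\theta^{2}$. With $\Pi_{-1}:=0$,
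\[
\int_{0}^{T}Z\Delta^{2}b\,dt=\int_{0}^{T}(Z-\Pi_{L}Z)\,\Delta^{2}b\,dt+\sum_{l=0}^{L}\int_{0}^{T}(\Pi_{l}Z-\Pi_{l-1}Z)\,\Pi_{l}\Delta^{2}b\,dt .
\]
We have $\hn{\Delta^{2}b}{m}\leq C\theta$ by (A1), and $\hn{\Pi_{l}\Delta^{2}b}{m}\leq C\theta^{2}2^{l/2}$ by \eqref{EqAverage} and Minkowski's inequality. By H\"older's inequality and \eqref{EqPathReg}, each of the $L+2$ terms has $L^{q}$-norm at most $C\theta^{2}$.
\end{proof}

\end{document}
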